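\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Optimal Diffusion Processes for Mixing in Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a given stationary distribution and average variance, the optimal relaxation time of a reversible diffusion is governed by the variance $V$ of the distribution. This paper studies the optimal mixing time in relative entropy, from the worst or from a typical starting point, and shows that it is governed by a distortion--rate function $D$. For a typical starting point, $D$ is Shannon's function. Let $H=\int_\varepsilon^\infty D(R)\,dR/R$. For every smooth positive density on $\R^d$, $d\ge3$, with a finite moment of order greater than two, the optimal time $T$ to reach relative entropy $\varepsilon$ at unit average variance satisfies
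\[
\tfrac12H-V\le T\le H+V+V\log(1+H/V).
\]
The coefficients $\frac12$ and $1$ of $H$ are both best possible. The lower bound holds in every dimension, and also for reversible processes with jumps. For the worst starting point and $\varepsilon\le1/4$, we further express $T$, up to universal constants, through the probabilities of Euclidean balls.
\end{abstract}

\section{Introduction}

Diffusion processes are widely used to sample from a probability distribution $\pi$. Infinitely many reversible diffusions have $\pi$ as their stationary distribution, one for each variance function. Multiplying the variance function by a constant only rescales time, so one fixes its average and asks which diffusion reaches equilibrium first.

Jafarizadeh \cite{J} answered this question on the line, with speed measured by the spectral gap. At unit average variance the optimal relaxation time is the variance $V$ of $\pi$. The optimizer is the diffusion with linear drift \cite{BSS}, whose variance function is proportional to the Stein kernel \cite{Sau}. Building on \cite{Fat}, Cui, Tong and Zahm \cite{CTZ} obtained the same value in $\R^d$ for distributions with a regular moment map. Leli\`evre et al.\ \cite{LPRSS} treat the torus, Baptista and Zahm \cite{BZ} give a tractable substitute for the optimizer, and \cite{SBXD} treats graphs.

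All these works concern the spectral gap. The gap describes the last stage of convergence, and it does not tell how long a process started at a point must run. Fill and Kahn \cite{FK} stressed this distinction and optimized actual distances to equilibrium for classes of birth-and-death chains. For a \emph{given} finite reversible chain, Hermon and Peres \cite{HP} characterized the mixing time in relative entropy by hitting times. We know of no earlier characterization of the best such mixing time that a general high-dimensional distribution admits.

We show that this optimum is determined by lossy compression. Let $D(R)$ be the least mean square error with which $X\sim\pi$ can be recovered from $R$ nats of information, and let $H=\int_\varepsilon^\infty D(R)\,dR/R$. Suppose that $d\ge3$ and that $\pi$ is a smooth positive density with a moment of order greater than two. Then the optimal mixing time lies between $H/2$ and $H$, up to terms that are of lower order when $H/V$ is large (Theorem~\ref{thm:main}). The relaxation time sees only $D(0)=V$, whereas the mixing time adds up the distortions at all dyadic rates. Product distributions attain $H/2$ asymptotically, and mixtures of many narrow modes attain $H$. For the worst starting point, the optimum is also comparable to an integral of $\log\log(1/\pi(B))$ over balls $B$ (Theorem~\ref{thm:balls}).

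These results cannot be obtained by optimizing a logarithmic Sobolev constant. For a mixture with $N$ modes in Section~\ref{sec:modes}, that constant is at least of order $\log N$ for every diffusion of unit average variance, while the optimal mixing time is $(1+o(1))\log\log N$.

For the lower bound, we turn any rapidly mixing process into a family of codes for $\pi$, by observing independent runs from a common starting point. For the upper bound, we turn codes at all rates into a jump process and then replace the jumps by diffusion along thin wires. That thin wires produce jumps when $d\ge3$ is known from homogenization, and we take this idea from Camar-Eddine and Seppecher \cite{CS}. We prove a version that preserves the average variance and is uniform in the starting point. Our two formulas resemble those for suprema of Gaussian processes, namely Liu's rate--distortion integral \cite{Liu} and the majorizing measure integral of Fernique and Talagrand \cite{Tal}, but neither is used.

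Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:opt} poses the optimization problem and derives the two bounds. The main theorems appear in Section~\ref{sec:main}. Section~\ref{sec:ex} contains the extremal examples and an application to Glauber dynamics, and Section~\ref{sec:concl} concludes. Two analytic propositions are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reversible Diffusions}

Let $X\sim\pi$ take values in $\R^d$, with mean $\bar x$ and variance $V=\E|X-\bar x|^2<\infty$. Unless stated otherwise, we assume that
\begin{equation}\tag{S}
\pi\text{ has a smooth positive density, and }\E|X|^{2+\delta}<\infty\text{ for some }\delta>0 .
\end{equation}
A variance function $A$ is \emph{admissible} if it is a smooth field of symmetric positive definite matrices whose \emph{average variance} $b(A)=\int\operatorname{tr}A\,d\pi$ is finite. Detailed balance determines the drift function, and the diffusion is
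\[
dX_t=\mu(X_t)\,dt+\sqrt{2A(X_t)}\,dB_t,\qquad \mu=\pi^{-1}\operatorname{div}(\pi A).
\]
In the notation of \cite{J}, $A=\sigma^2/2$ and $b=\widehat\sigma^2/2$. The generator is $Lf=\pi^{-1}\operatorname{div}(\pi A\nabla f)$, and the Dirichlet form is the closure in $L^2(\pi)$ of
\[
\cE_A(f)=\int\langle A\nabla f,\nabla f\rangle\,d\pi,\qquad f\in C_c^\infty(\R^d).
\]
Since $b(A)<\infty$, multiplication by cutoffs $\chi(x/k)$ shows that the constants and the coordinates belong to its domain. In particular the process does not explode. The transition kernel $P_t(x,\cdot)$ has a smooth symmetric density $h_t(x,\cdot)$ with respect to $\pi$.

Let $m$ be the sum of the spectral measures, for $-L$, of the $d$ centered coordinates. Then
\begin{equation}\label{eq:m}
\int m(d\lambda)=V,\qquad \int\lambda\,m(d\lambda)=b=\lim_{t\downarrow0}\frac{\E|X_t-X_0|^2}{2t},
\end{equation}
where $X_0\sim\pi$. The last expression defines the average variance of any reversible Markov process on $\R^d$ with a strongly continuous semigroup, and \eqref{eq:m} remains true for such a process. By Jensen's inequality,
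\begin{equation}\label{eq:cov}
\E\langle X_0-\bar x,X_t-\bar x\rangle=\int e^{-\lambda t}\,m(d\lambda)\ge Ve^{-bt/V}.
\end{equation}

\subsection{The Distortion--Rate Function}

Logarithms are natural, and we use the standard inequalities of information theory \cite{CT}. A \emph{channel} is a Markov kernel $W$ from $\R^d$ to a standard Borel space. Its output $Y$ on input $X\sim\pi$ has law $\pi W$. For $p\in\{1,\infty\}$, put
\[
I_p(W)=\big\|\,x\mapsto\KL(W(x,\cdot)\,\|\,\pi W)\,\big\|_{L^p(\pi)} .
\]
Thus $I_1(W)$ is the mutual information of $X$ and $Y$, and $I_\infty(W)$ is its worst-case version. On kernels that preserve $\pi$, the function $I_p$ is convex. For three such kernels, data processing and the convexity of $\KL$ give
\begin{equation}\label{eq:dp}
I_p(G'GG'')\le I_p(G).
\end{equation}
Define
\[
D_p(R)=\inf\big\{\E|X-\E[X|Y]|^2:\ I_p(W)\le R\big\},\qquad
H_p(\varepsilon)=\int_\varepsilon^\infty D_p(R)\,\frac{dR}{R}.
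\]
Here $D_1$ is Shannon's distortion--rate function for squared error. Both $D_1$ and $D_\infty$ are nonincreasing, and $D_1\le D_\infty\le V$.

Given a channel $W$, draw $X'$ from the conditional law of $X$ given $Y$, conditionally independently of $X$. We call the kernel $K$ from $X$ to $X'$ the \emph{resampling kernel} of $W$. It is reversible for $\pi$, and
\begin{equation}\label{eq:res}
I_p(K)\le I_p(W),\qquad \tfrac12\E|X-X'|^2=\E|X-\E[X|Y]|^2 .
\end{equation}

\section{Optimal Diffusion Processes}\label{sec:opt}

For $\varepsilon>0$, the quantity to be determined is
\[
T_p(\varepsilon)=\inf\big\{b(A)\,t:\ A\text{ admissible},\ t>0,\ I_p(P_t)\le\varepsilon\big\}.
\]
Replacing $A$ by $cA$ speeds up time by the factor $c$. Hence $T_p(\varepsilon)/b$ is the infimum of the mixing times of diffusions with average variance $b$. For $p=1$, the relative entropy $\KL(P_t(x,\cdot)\|\pi)$ is averaged over a starting point $x\sim\pi$. For $p=\infty$, it must be at most $\varepsilon$ for every $x$, because it is lower semicontinuous in $x$.

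\subsection{From a Fast Process to Codes}\label{sec:lower}

In this subsection $\pi$ is any distribution with finite variance, and $(P_t)$ is any strongly continuous reversible Markov semigroup with average variance $b<\infty$. Suppose that $I_p(P_t)\le\varepsilon$. Then $P_t$ has a symmetric density $h$ with respect to $\pi$. Write $k(x)=\KL(P_t(x,\cdot)\|\pi)$.

Let $\widetilde P$ be the kernel with density $\tilde h=(1+h)/2$. Let $W_n$ be the channel that, on input $x$, returns independent samples $Y_1,\dots,Y_n$ from $\widetilde P(x,\cdot)$. We bound its rate and then its distortion.

\paragraph{Rate.} The output has density $w(y)=\int\prod_i\tilde h(x',y_i)\,\pi(dx')$ with respect to $\pi^{\otimes n}$. For $v\ge0$,
\[
-\log\frac{1+v}2+\frac{v-1}2\le\frac14\,(v\log v-v+1).
\]
Indeed, both sides vanish with their first derivatives at $v=1$, and the second derivatives satisfy $(1+v)^{-2}\le(4v)^{-1}$. Jensen's inequality and the symmetry of $h$ now give
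\[
-\log w(y)\le-\sum_i\int\log\tilde h(x',y_i)\,\pi(dx')\le\frac14\sum_ik(y_i).
\]
Also $\KL(\widetilde P(x,\cdot)\|\pi)\le k(x)/2$ by convexity. Therefore
\[
\KL(W_n(x,\cdot)\|\pi W_n)=n\,\KL(\widetilde P(x,\cdot)\|\pi)-\E[\log w(Y)\mid X=x]\le\frac n2k(x)+\frac n4(\widetilde Pk)(x).
\]
Since $\widetilde P$ is a contraction of $L^p(\pi)$, we obtain $I_p(W_n)\le3n\varepsilon/4$.

\paragraph{Distortion.} For a centered $g\in L^2(\pi;\R^d)$, conditional independence gives
\begin{equation}\label{eq:bv}
\E\Big|X-\bar x-\frac1n\sum_ig(Y_i)\Big|^2\le\|x-\bar x-\widetilde Pg\|_2^2+\frac1n\|g\|_2^2 .
\end{equation}
On centered functions, $\widetilde P$ is the spectral multiplier $\rho(\lambda)=e^{-\lambda t}/2$. Let $g$ be the image of $x-\bar x$ under the multiplier $n\rho/(1+n\rho^2)$. The right side of \eqref{eq:bv} then equals $\int(1+n\rho^2)^{-1}dm$. Hence
\[
D_p(3n\varepsilon/4)\le\int\frac{m(d\lambda)}{1+ne^{-2\lambda t}/4}\qquad(n\ge1).
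\]

For $u\ge1$ take $n=\lfloor4u/3\rfloor\ge2u/3$, so that $D_p(u\varepsilon)\le\int(1+ue^{-2\lambda t}/6)^{-1}m(d\lambda)$. Integrating against $du/u$ over $[1,\infty)$ and using \eqref{eq:m}, we arrive at
\begin{equation}\label{eq:lower}
H_p(\varepsilon)\le\int\log(1+6e^{2\lambda t})\,m(d\lambda)\le2bt+V\log7\le2bt+2V .
\end{equation}

\subsection{From Codes to a Fast Diffusion}\label{sec:upper}

We use two propositions, which are proved in Appendices~\ref{app:smooth} and~\ref{app:wires}.

\begin{proposition}\label{prop:smooth}
Assume {\rm(S)}, with $d\ge1$. For every $\eta>0$ there is an admissible $A_0$ with $b(A_0)=\eta$ and the following properties.
\begin{enumerate}
\item[(i)] The domain of $\cE_{A_0}$ embeds compactly in $L^2(\pi)$.
\item[(ii)] For each $s>0$ there is $\beta<\infty$ such that $h_s\le\beta$ for every admissible $A\ge A_0$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:wires}
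Assume {\rm(S)}, with $d\ge3$. Let $A_0$ be as above, with generator $L_0$. Take finitely many $\pi$-reversible Markov kernels $K_k$ and rates $\lambda_k>0$, and put
\[
j(dx,dy)=\sum_k\lambda_k\,\pi(dx)K_k(x,dy),\qquad Q_t=\exp\Big(tL_0+t\sum_k\lambda_k(K_k-\mathrm{Id})\Big).
\]
There are admissible $A_n\ge A_0$ such that $b(A_n)\to b(A_0)+\frac12\int|x-y|^2\,dj$, and whose semigroups satisfy $\|P^n_t-Q_t\|_{L^2(\pi)\to L^2(\pi)}\to0$ for every $t>0$.
\end{proposition}

Assume (S), $d\ge3$ and $H:=H_p(\varepsilon)<\infty$. Fix $\kappa,\eta>0$, and take $A_0$ and $\beta$ from Proposition~\ref{prop:smooth} with $s=\eta$. We add the following jumps to $L_0$.
\begin{itemize}
\item At rate $a=\log(1+1/\kappa)+\eta$, jump to an independent sample from $\pi$. This jump has \emph{level} $0$.
\item For each integer $k\ge0$ with $R_k:=\varepsilon e^{k\eta}\le\log\beta$, jump at rate $(1+\kappa)\eta$ by the resampling kernel of a channel that is nearly optimal for $D_p(R_k)$. This jump has level $R_k$.
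\end{itemize}
For $k\ge1$ we have $\eta D_p(R_k)\le\int_{R_{k-1}}^{R_k}D_p(R)\,dR/R$, and $D_p(R_0)\le V$. By \eqref{eq:res}, the channels can therefore be chosen so that
\begin{equation}\label{eq:cost}
\tfrac12\int|x-y|^2\,dj\le aV+(1+\kappa)(H+\eta V)+\eta .
\end{equation}
Let $A_n$ be given by Proposition~\ref{prop:wires}.

Run independent Poisson clocks with these rates on $[0,1]$. By the series expansion for a bounded perturbation of a generator, $Q_1$ is the expectation of a random product of kernels. The factors are the jump kernels whose clocks ring, separated by the semigroup of $L_0$. Let $Z$ be the minimum of $\log\beta$ and the levels that ring. The value of $I_p$ on a jump kernel is at most its level, and $I_p(P^n_\eta)\le\log\beta$. Convexity and \eqref{eq:dp} thus give $I_p(P^n_\eta Q_1)\le\E Z$.

For $R<\varepsilon$ we have $\Pr(Z>R)\le e^{-a}$. For $\varepsilon\le R<\log\beta$, the clocks of level at most $R$ have total rate at least $a+(1+\kappa)\log(R/\varepsilon)$. Hence $\Pr(Z>R)\le e^{-a}(R/\varepsilon)^{-1-\kappa}$ for all $R\ge\varepsilon$, and
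\begin{equation}\label{eq:Z}
I_p(P^n_\eta Q_1)\le\E Z\le e^{-a}\varepsilon\,(1+1/\kappa)=e^{-\eta}\varepsilon .
\end{equation}

It remains to replace $Q_1$ by $P^n_1$. Let $g\le\beta$ be the density of $P^n_\eta(x,\cdot)$. By symmetry, $P^n_{1+\eta}(x,\cdot)$ and $(P^n_\eta Q_1)(x,\cdot)$ have densities $P^n_1g$ and $Q_1g$. Both take values in $[0,\beta]$, and their $L^2(\pi)$ distance tends to zero uniformly in $x$. The function $v\log v$ is uniformly continuous on $[0,\beta]$, so the difference of the two relative entropies also tends to zero uniformly in $x$. By \eqref{eq:Z}, $I_p(P^n_{1+\eta})\le\varepsilon$ for large $n$.

Thus $T_p(\varepsilon)\le(1+\eta)\lim_nb(A_n)$. Using \eqref{eq:cost} and letting $\eta\to0$, we conclude that
\begin{equation}\label{eq:upper}
T_p(\varepsilon)\le(1+\kappa)H_p(\varepsilon)+V\log(1+1/\kappa)\qquad\text{for every }\kappa>0 .
\end{equation}

\section{Main Results}\label{sec:main}

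\begin{theorem}\label{thm:main}
Let $\pi$ satisfy {\rm(S)} on $\R^d$, $d\ge3$. For $p\in\{1,\infty\}$ and every $\varepsilon>0$,
\[
\frac12H_p(\varepsilon)-V\ \le\ T_p(\varepsilon)\ \le\ H_p(\varepsilon)+V+V\log\Big(1+\frac{H_p(\varepsilon)}V\Big).
\]
For each $p$ and $\varepsilon$ there are two sequences of such distributions, of growing dimension and with $H_p/V\to\infty$, along which $T_p/H_p$ tends to $\frac12$ and to $1$ respectively.

The lower bound requires neither {\rm(S)} nor $d\ge3$. If $\pi$ has finite variance and a strongly continuous $\pi$-reversible Markov semigroup of average variance $b$ satisfies $I_p(P_t)\le\varepsilon$, then $bt\ge\frac12H_p(\varepsilon)-V$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lower}. The upper bound is the infimum of \eqref{eq:upper} over $\kappa$, which corresponds to $\kappa=V/H_p(\varepsilon)$. The two sequences are given in Sections~\ref{sec:prod} and~\ref{sec:modes}.
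\end{proof}

The next theorem involves no optimization over channels. With $\log_+=\max(\log,0)$, let
\[
M(\pi)=\int_{\R^d}\int_0^\infty\log_+\log\frac1{\pi(B(x,r))}\;2r\,dr\;\pi(dx).
\]

\begin{theorem}\label{thm:balls}
Let $\pi$ satisfy {\rm(S)} on $\R^d$, $d\ge3$, and let $0<\varepsilon\le1/4$. Then
\[
\frac1{54}\Big(M(\pi)+V\log\frac1\varepsilon\Big)\le T_\infty(\varepsilon)\le8\Big(M(\pi)+V\log\frac1\varepsilon\Big).
\]
\end{theorem}

The proof rests on the following lemma. For $R>0$, define the radius $r_R(x)$ by $\pi(B(x,r_R(x)))=e^{-R}$. By Fubini's theorem, $M(\pi)=\int_1^\infty\E\,r_R(X)^2\,dR/R$.

\begin{lemma}\label{lem:balls}
Assume {\rm(S)}. Then $D_\infty(R)\le4\,\E\,r_R(X)^2$ for $R>0$, and $\E\,r_{4R}(X)^2\le4D_\infty(R)$ for $R\ge1$. Consequently,
\[
H_\infty(1)\le4M(\pi),\qquad M(\pi)\le4H_\infty(1)+6V .
\]
\end{lemma}

\begin{proof}
For the first inequality we use the greedy selection of Mettu and Plaxton \cite{MP}. The function $r=r_R$ is continuous and tends to infinity with $|x|$. Having chosen $x_1,\dots,x_{l-1}$, let $x_l$ minimize $r$ on the closed set
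\[
\{x:\ |x-x_i|\ge2r(x)\text{ for all }i<l\},
\]
provided that this set is nonempty. The radii $r(x_l)$ are nondecreasing, so $|x_i-x_l|\ge2\max(r(x_i),r(x_l))$ for $i\ne l$. The open balls $B(x_i,r(x_i))$ are therefore disjoint. Each has mass $e^{-R}$, so the selection stops. At that point every $x$ is within $2r(x)$ of a center, and the Voronoi cell of $x_i$ contains $B(x_i,r(x_i))$. The channel that returns the nearest center thus has $I_\infty\le R$ and distortion at most $4\,\E\,r(X)^2$.

For the second inequality, let $K$ be the resampling kernel of a channel with $I_\infty\le R$, and put $e(x)^2=\int|x-y|^2K(x,dy)$. By Markov's inequality, $K(x,\cdot)$ gives mass at least $1/2$ to $B=B(x,\sqrt2\,e(x))$. Data processing yields, for almost every $x$,
\[
R\ge\KL(K(x,\cdot)\|\pi)\ge\tfrac12\log\frac1{\pi(B)}-\log2 .
\]
For $R\ge1$ this gives $\pi(B)\ge e^{-4R}$, that is, $r_{4R}(x)^2\le2e(x)^2$. By \eqref{eq:res}, $\E\,e(X)^2$ is twice the distortion of the channel, which proves the second inequality.

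Finally, Markov's inequality gives $r_1(x)^2\le2\,\E|x-X|^2$. So $\E\,r_R(X)^2\le4V$ for $R\ge1$, and the range $1\le R\le4$ contributes at most $4V\log4\le6V$ to $M(\pi)$. Integration in $R$ proves the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Write $T=T_\infty(\varepsilon)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:balls} give
\[
T\le2H_\infty(\varepsilon)+V\le8M(\pi)+2V\log(1/\varepsilon)+V,
\]
which implies the upper bound.

Suppose that $I_\infty(P_t)\le\varepsilon$. By Pinsker's inequality, $P_t$ contracts the oscillation of bounded functions by the factor $\sqrt{2\varepsilon}$. Hence $\|P_{lt}f\|_2\le(2\varepsilon)^{l/2}\operatorname{osc}f$ for bounded centered $f$ and all integers $l\ge1$. By the spectral theorem, $P_t$ has norm at most $\sqrt{2\varepsilon}$ on centered functions, and \eqref{eq:cov} gives $e^{-bt/V}\le\sqrt{2\varepsilon}$. Since $\varepsilon\le1/4$, it follows that
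\[
T\ge\frac V4\log\frac1\varepsilon\ge\frac V3 .
\]
Lemma~\ref{lem:balls} and \eqref{eq:lower} now give $M(\pi)\le8T+14V\le50T$. Adding $V\log(1/\varepsilon)\le4T$ finishes the proof.
\end{proof}

\section{Examples of Optimal Diffusion Processes}\label{sec:ex}

We treat two classes of distributions that attain the two ends of Theorem~\ref{thm:main}, and then apply the lower bound to a jump process. Throughout, $\varepsilon>0$ is fixed. Table~\ref{tab} summarizes the first two examples.

\begin{table}[h]
\centering
\caption{Leading-order behavior at unit average variance, for both $p=1$ and $p=\infty$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
Stationary distribution & $V$ & $H_p(\varepsilon)$ & $T_p(\varepsilon)$\\ \hline
$\nu^{\otimes d}$, $\operatorname{Var}\nu=v$, $d\to\infty$ & $vd$ & $vd\log d$ & $\frac12vd\log d$\\ \hline
$N$ narrow equidistant modes, $N\to\infty$ & $1$ & $\log\log N$ & $\log\log N$\\ \hline
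\end{tabular}
\end{table}

\subsection{Product Distributions}\label{sec:prod}

Let $\pi=\nu^{\otimes d}$, where $\nu$ satisfies (S) on $\R$ and has mean $m_1$ and variance $v$. The normal distribution and the Student distributions with finite variance are examples. The optimal variance function of \cite{J} with average $v$ is
\[
\tau(x)=\frac1{\nu(x)}\int_x^\infty(y-m_1)\,\nu(y)\,dy ,
\]
and it has spectral gap $1$ \cite{J,Sau}. Add to $\tau$ the function $A_0$ of Proposition~\ref{prop:smooth}, and run $d$ independent copies of the resulting diffusion. Then $b=(v+\eta)d$. Each coordinate has gap at least $1$ and $h_1\le\beta$, so its $\chi^2$ divergence at time $t\ge1$ is at most $\beta e^{-2(t-1)}$ from every starting point. Hence $I_\infty(P_t)\le d\beta e^{-2(t-1)}$. Letting $d\to\infty$ and then $\eta\to0$ gives
\[
T_1\le T_\infty\le(\tfrac12+o(1))\,vd\log d .
\]

Conversely, $D_1(R)\ge d\,D_\nu(R/d)$, where $D_\nu$ is Shannon's function for $\nu$ \cite[Chapter 10]{CT}. If $|f|\le C$ and the mutual information is at most $R$, Pinsker's inequality gives $\operatorname{Var}\E[f(X)|Y]\le2C^2R$. Truncating the identity function shows that $D_\nu(R)\to v$ as $R\to0$. Therefore $H_\infty\ge H_1\ge(1-o(1))\,vd\log d$. Together with \eqref{eq:lower}, these bounds give the first row of Table~\ref{tab}.

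Thus independent, slightly perturbed copies of the diffusion of \cite{J} are asymptotically optimal. No reversible coupling of the coordinates improves the leading term.

\subsection{Mixtures with Many Modes}\label{sec:modes}

Let $X=e_U+sG$ in $\R^N$, $N\ge3$. Here $e_U$ is a uniformly chosen basis vector, $G$ is an independent standard Gaussian vector with law $\gamma$, and $s=s_N$ is sufficiently small. Then $V\to1$. Let $c(x)$ be the index of the basis vector nearest to $x$. The variable $c(X)$ is uniform, and $\E|X-e_{c(X)}|^2\le Ns^2$.

If $I_1(P_t)\le\varepsilon$, Fano's inequality gives $\Pr(c(X_0)=c(X_t))\le(\varepsilon+\log2)/\log N$. Choose $s$ so that $2\sqrt Ns+Ns^2\le1/\log N$. Then \eqref{eq:cov} gives
\[
Ve^{-bt/V}\le\E\langle X_0,X_t\rangle\le\frac{\varepsilon+2}{\log N},
\]
and hence $T_\infty\ge T_1\ge(1-o(1))\log\log N$.

For $R\ge2\log N$ we have $r_R(X)\le s\,r^\gamma_{R/2}(G)$, where $r^\gamma$ denotes the radii for $\gamma$. By Lemma~\ref{lem:balls}, this range of $R$ contributes at most $4s^2M(\gamma)$ to $H_\infty$. The number $M(\gamma)$ is finite by Theorem~\ref{thm:balls} and Section~\ref{sec:prod}, so we may assume that $4s^2M(\gamma)\le1$. For large $N$,
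\[
H_1\le H_\infty\le V\log\frac{2\log N}\varepsilon+1 .
\]
The upper bound \eqref{eq:upper} now gives the second row of Table~\ref{tab}.

For comparison, suppose that a diffusion with $b=1$ satisfies $\operatorname{Ent}_\pi(f^2)\le2C\,\cE_A(f)$. Summing over the coordinate functions gives $2C\ge\sum_i\operatorname{Ent}_\pi(x_i^2)$, and this sum tends to $\log N$ as $s\to0$. The best logarithmic Sobolev constant is therefore exponentially larger than the best mixing time.

\subsection{Glauber Dynamics}

Let $\pi$ be any positive distribution on $\{0,1\}^d$ whose one-site conditional probabilities lie in $[\alpha,1-\alpha]$, where $\alpha>0$. Consider the heat-bath dynamics that updates each site at rate one. Then $V\le d/4$, and
\[
b=\sum_i\E\operatorname{Var}(X_i\mid X_l,\ l\ne i)\ge\alpha(1-\alpha)\,d .
\]
For any channel, Pinsker's inequality gives
\[
\E\operatorname{Var}(X_i|Y)\ge\E\operatorname{Var}(X_i|X_{<i},Y)\ge\E\operatorname{Var}(X_i|X_{<i})-\tfrac12I(X_i;Y|X_{<i}).
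\]
Summing over $i$ and using the chain rule, we find $D_1(R)\ge b-R/2$. Hence $H_1(\varepsilon)\ge b\log(2b/\varepsilon)-b$. By Theorem~\ref{thm:main}, $I_1(P_t)\le\varepsilon$ forces
\[
t\ge\tfrac12\log(d/\varepsilon)-C_\alpha ,
\]
where $C_\alpha$ depends only on $\alpha$. The uniform distribution attains the coefficient $\frac12$. Lower bounds of order $\log d$ in total variation, which are stronger, are known for systems of bounded degree \cite{HS} and for Ising ferromagnets \cite{DP}. The bound above requires neither bounded degree nor monotonicity.

\section{Conclusions}\label{sec:concl}

Under (S) and in dimension at least three, the distortion--rate function of the stationary distribution determines the optimal mixing time in relative entropy. When $H_p/V$ is large, it does so within a factor two, and this factor cannot be reduced. We do not claim that the infimum $T_p$ is attained. The nearly optimal variance functions are smooth but very large on thin tubes, and our results say nothing about the cost of discretizing them. The construction does not cover $d\le2$. A natural next question is to characterize the optimal mixing time in $\chi^2$ divergence.

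\appendix

\section{A Smoothing Diffusion of Small Average Variance}\label{app:smooth}

We prove Proposition~\ref{prop:smooth}. It suffices to find $q>2$ and a smooth positive function $c\in L^1(dx)$ such that
\begin{equation}\label{eq:sob}
\|f\|_{L^q(\pi)}^2\le C\Big(\int c\,|\nabla f|^2dx+\|f\|_{L^2(\pi)}^2\Big),\qquad f\in C_c^\infty .
\end{equation}
Indeed, let $A_0$ be the multiple of $(c/\pi)\,\mathrm{Id}$ with average variance $\eta$. Bounded subsets of its form domain are bounded in $H^1_{\rm loc}$ and in $L^q(\pi)$, so Rellich's theorem gives (i). Every $A\ge A_0$ satisfies $\|f\|_q^2\le C'(\cE_A(f)+\|f\|_2^2)$ with the same $C'$. For a symmetric Markov semigroup, this inequality bounds the transition density at time $s$ in terms of $q$, $C'$ and $s$ alone \cite[Section 2.4]{Dav}. This gives (ii).

Let $\varphi$ be a smooth probability density supported in the unit ball, and write $\langle x\rangle=1+|x|$. The function
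\[
\rho_x(z)=\int_0^1s^{-d}\varphi\big(x+(z-x)/s\big)\,ds
\]
is the density of a uniform point on the segment from $x$ to a sample of $\varphi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pt}
\Big(f(x)-\int f\varphi\Big)^2\le\langle x\rangle^2\int|\nabla f(z)|^2\rho_x(z)\,dz .
\end{equation}
The integrand defining $\rho_x$ vanishes unless $s\ge|z-x|/\langle x\rangle$. Hence $\rho_x$ is supported in $\{|z-x|\le\langle x\rangle\}$, and
\begin{equation}\label{eq:rho}
\rho_x(z)\le C\big(\langle x\rangle/|z-x|\big)^{d-1/2}.
\end{equation}
Fix $r_0>1$ with $(d-\frac12)r_0<d$. Then $\int\rho_x^{r_0}\le C\langle x\rangle^d$. Since $\int\rho_x=1$, H\"older's inequality gives $\int\rho_x^r\le C\langle x\rangle^{d(r-1)/(r_0-1)}$ for $1<r<r_0$. Put
\[
c_1(z)=\Big(\int\langle x\rangle^{2r}\rho_x(z)^r\,\pi(dx)\Big)^{1/r}.
\]
Apply Minkowski's inequality in $L^r(\pi)$ to \eqref{eq:pt}, and note that $|\int f\varphi|\le C\|f\|_{L^2(\pi)}$. This proves \eqref{eq:sob} with $q=2r$ and with $c_1$ in place of $c$.

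On the support of $\rho_x$ we have $\langle z\rangle\le2\langle x\rangle$. Therefore
\[
\int\langle z\rangle^{(d+1)(r-1)}c_1(z)^r\,dz\le C\,\E\langle X\rangle^{2r+(d+1)(r-1)+d(r-1)/(r_0-1)} .
\]
By (S), this is finite for $r$ close to $1$. Since $\langle z\rangle^{-d-1}$ is integrable, H\"older's inequality shows that $c_1\in L^1(dx)$.

The function $c_1$ is also continuous. Indeed, $\rho_x(z)$ is continuous in $z\ne x$, and by \eqref{eq:rho} the integrands defining $c_1(z)$ are uniformly integrable for $z$ in a bounded set. A continuous integrable function has a smooth positive integrable majorant, which we take as $c$. \qed

\section{Replacing Jumps by Diffusion}\label{app:wires}

We prove Proposition~\ref{prop:wires}. Write $\cE_0=\cE_{A_0}$, $\Lambda=\sum_k\lambda_k$ and $\Omega_n=[-n,n]^d$. Let
\[
J(f)=\tfrac12\int(f(x)-f(y))^2\,dj ,
\]
and let $J_n$ be the same integral over $\Omega_n\times\Omega_n$. Both marginals of $j$ equal $\Lambda\pi$, so $J$ is bounded on $L^2(\pi)$. The semigroup $Q_t$ has the form $\cE_0+J$, for which $C_c^\infty$ is a core.

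We use Mosco's theorem \cite{Mos}. Extend closed forms by $+\infty$ outside their domains. The semigroups of $\cE_n$ converge strongly to that of $\cE$ if the following two conditions hold.
\begin{enumerate}
\item[(M1)] $\liminf\cE_n(f_n)\ge\cE(f)$ whenever $f_n\to f$ weakly.
\item[(M2)] Every $f$ is a strong limit of functions $f_n$ with $\limsup\cE_n(f_n)\le\cE(f)$.
\end{enumerate}
By a diagonal argument, it is enough to verify (M2) on a sequence $f^{(1)},f^{(2)},\ldots\in C_c^\infty$ that is dense in the form domain.

\paragraph{Step 1: the wires.} For $x,y\in\R^d$, set
\[
\Gamma_{x,y}(f)=\int_0^1\langle\nabla f(x+s(y-x)),\,y-x\rangle^2\,ds\ \ge\ (f(x)-f(y))^2 .
\]
This is the integral of $\nabla f\otimes\nabla f$ against a positive semidefinite matrix-valued measure of total trace $|x-y|^2$.

Partition $\Omega_n$ into cubes of diameter at most $1/n$. For each ordered pair of cubes, choose a point $u$ in the first and a point $v$ in the second. We call these points \emph{ports}, and the segment $[u,v]$ a \emph{wire}. Since $d\ge3$, a generic choice makes the wires nondegenerate and pairwise disjoint. For $(x,y)\in\Omega_n^2$, let $u,v$ denote the ports of the corresponding pair of cubes, and define
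\[
N_n'(f)=\frac{1+1/n}2\int_{\Omega_n^2}\Gamma_{u,v}(f)\,dj,\qquad
N_n''(f)=(1+n)\int_{\Omega_n^2}\big(\Gamma_{x,u}(f)+\Gamma_{v,y}(f)\big)\,dj .
\]
The inequality $(a_1+a_2+a_3)^2\le(1+1/n)a_2^2+2(1+n)(a_1^2+a_3^2)$ shows that $N_n:=N_n'+N_n''\ge J_n$.

Let $\omega_n=\omega_n'+\omega_n''$ be the corresponding matrix-valued measures. The total trace of $\omega_n''$ is at most $2\Lambda(1+n)/n^2$, which tends to zero. The total trace of $\omega_n'$ tends to $\frac12\int|x-y|^2dj$ by dominated convergence.

The measure $\omega_n''$ has a density that is bounded on compact sets avoiding the ports. To see this, note that the marginals of $j$ have bounded densities on $\Omega_n$. The points $u+s(x-u)$, with $s$ uniform and $|x-u|\le1/n$, therefore have density at most $C\int_{n|z-u|}^1s^{-d}ds$ at a point $z$ with $0<|z-u|\le1/n$. The same holds at the ports $v$.

\paragraph{Step 2: test functions.} Fix $n$ and $f\in C_c^\infty$. For a wire $[u,v]$, choose $\psi\in C_c^\infty(0,1)$ so that $s\mapsto f(u+s(v-u))+\psi(s)$ is close in $H^1(0,1)$ to the affine function with end values $f(u)$ and $f(v)$. For $z\perp v-u$, put
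\[
g(u+s(v-u)+z)=\psi(s)\chi(z),\qquad \chi\in C_c^\infty(\R^{d-1}),\quad\chi(0)=1 .
\]
Then $\Gamma_{u,v}(f+g)$ is as close as we wish to $(f(u)-f(v))^2$, whatever $\chi$ is.

If $\chi$ is supported in a small enough ball, $g$ is supported in a fixed compact set that avoids all ports and all other wires. Points have zero capacity in $\R^{d-1}$ because $d-1\ge2$, so we can also make $\|\chi\|_{H^1}$ arbitrarily small. By Step 1, $\|g\|_2$, $\cE_0(g)$ and $N_n''(g)$ are then arbitrarily small. Adding one such correction for each wire, we obtain $f_n\in C_c^\infty$ with $\|f_n-f\|_2\le1/n$ and
\begin{equation}\label{eq:rec}
\cE_0(f_n)+N_n(f_n)\le\cE_0(f)+N_n''(f)+\frac{1+1/n}2\int_{\Omega_n^2}(f(u)-f(v))^2\,dj+\frac1n .
\end{equation}
The right side tends to $\cE_0(f)+J(f)$.

\paragraph{Step 3: smoothing.} Let $\varphi_w$ be an even mollifier supported in the ball of radius $w$, and put
\[
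A_n=A_0+\pi^{-1}(\omega_n*\varphi_{w_n}),\qquad \cE_n=\cE_{A_n}.
\]
Then $A_n$ is admissible, $A_n\ge A_0$, and $b(A_n)$ has the required limit. The added term is bounded and compactly supported, so $\cE_n$ and $\cE_0$ have the same domain.

As $w\to0$, $\omega_n*\varphi_w$ converges weakly to $\omega_n$. We can thus choose $w_n\le1/n$ so that
\[
\cE_n(f_n^{(i)})\le\cE_0(f_n^{(i)})+N_n(f_n^{(i)})+1/n\qquad(i\le n),
\]
where $f_n^{(i)}$ is obtained from $f^{(i)}$ by Step 2. With \eqref{eq:rec}, this proves (M2).

For $l\le n$, the convexity of $N_n$ gives
\[
\cE_n(f)=\cE_0(f)+\int N_n(f(\cdot+z))\,\varphi_{w_n}(z)\,dz\ge\cE_0(f)+J_l(f*\varphi_{w_n})
\]
for $f\in C_c^\infty$. The inequality between the outer terms extends to the form domain. If $f_n\to f$ weakly in $L^2(\pi)$, then $f_n*\varphi_{w_n}\to f$ weakly in $L^2(\Omega_l)$. Both $\cE_0$ and $J_l$ are weakly lower semicontinuous, so $\liminf\cE_n(f_n)\ge\cE_0(f)+J_l(f)$. Letting $l\to\infty$ proves (M1). Hence $P_t^n\to Q_t$ strongly.

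\paragraph{Step 4: convergence in norm.} By the spectral theorem, $P^n_{t/2}$ and $Q_{t/2}$ map the unit ball of $L^2(\pi)$ into $\{f:\|f\|_2\le1,\ \cE_0(f)\le1/t\}$. This set is relatively compact by Proposition~\ref{prop:smooth}(i), so $\Delta_n=P^n_{t/2}-Q_{t/2}$ tends to zero uniformly on it. Therefore
\[
P^n_t-Q_t=\Delta_nP^n_{t/2}+(\Delta_nQ_{t/2})^*
\]
tends to zero in operator norm. \qed

\end{document}
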